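# Convergence Rates for the Source Representation Method in State-Constrained Boundary Control on Lipschitz Domains

Claude

*Autonomous unpublished manuscript*

**Abstract.** The regularization of Tröltzsch and Yousept for a Robin boundary control problem with an upper state bound $\psi$ is studied. It involves a Lavrentiev parameter $\lambda$ and a Tikhonov parameter $\varepsilon$. For bounded Lipschitz domains in $\mathbb R^N$, $N\ge2$, and symmetric elliptic operators with bounded measurable coefficients, the controls are shown to converge whenever $\varepsilon\to0$ and $\delta=\lambda^2/\varepsilon\to0$. If $\psi\in\mathcal C^{0,\alpha}$, $0<\alpha\le1$, and the desired state lies in $L^p$ with $p\ge2$, $p>N/2$, then the error is $O(\varepsilon^{\alpha/6}+\delta^{\alpha/(2(N+\alpha))})$. For $N\ge3$, this is the exact worst-case order already for the Laplacian on a ball. The limit of the controls is identified when $\delta$ has a finite positive limit, and $\delta\to0$ is shown to be necessary under a nondegeneracy condition. Under the hypotheses of the error estimate, all weak\* cluster points of the regularized multipliers are Lagrange multipliers of the original problem.

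**Keywords.** Boundary control, state constraints, source representation, Lavrentiev regularization, error estimates, weak Harnack inequality

**Mathematics Subject Classification (2020).** 49K20, 49N10, 35J25, 65K10

## 1. Introduction

Lagrange multipliers for pointwise state constraints are in general only measures, see Casas [2]. Such constraints are therefore usually regularized before a Newton type method is applied. Ito and Kunisch [10] use a Moreau–Yosida penalty, while Meyer, Rösch and Tröltzsch [16] add a small multiple of the control to the state. For boundary controls, the latter idea requires an auxiliary distributed control. Krumbiegel and Rösch [13] introduce it as a virtual control. Tröltzsch and Yousept [20] generate the boundary control from it through the adjoint equation; see [17] for a parabolic version.

We examine this last method for the problem

$$\text{minimize }\ \frac12\int_\Omega(y-y_d)^2\,dx+\frac\kappa2\int_\Gamma u^2\,ds\tag{P}$$

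subject to

$$-\operatorname{div}(A\nabla y)=0\ \text{ in }\Omega,\qquad A\nabla y\cdot\nu+y=u\ \text{ on }\Gamma,\tag{1}$$

$$y\le\psi\ \text{ in }\Omega.\tag{2}$$

With $S:u\mapsto y$, the method sets $u=S^*v$, replaces (2) by $\lambda v+y\le\psi$, and adds $\frac\varepsilon2\|v\|^2_{L^2(\Omega)}$ to the objective. The main theorem of Tröltzsch and Yousept [21, Theorem 4.2] concerns $A=I$ on a bounded Lipschitz domain. It states that the resulting controls $u_{\lambda,\varepsilon}$ converge to the optimal control $\bar u$ as $\lambda\to0$, provided that

$$\varepsilon=c_0\lambda^{1+c_1},\qquad c_0>0,\quad 0\le c_1<1.\tag{3}$$

It gives no rate, and we know of no published rate for this scheme.

Rates are available for related methods. Cherednichenko and Rösch [4] treat distributed controls with control bounds. For virtual controls we refer to [12, 13] and to [11], where the state constraint is confined to an interior subdomain. Hintermüller, Schiela and Wollner [9] obtain dimension-dependent Moreau–Yosida rates from uniform Hölder bounds for the states. In (P), however, there are no control bounds, the constraint reaches the boundary, and for $N\ge3$ an $L^2$-control need not have a bounded state.

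Put $\delta=\lambda^2/\varepsilon$. Our main result, Theorem 4.1, is an error estimate for every bounded Lipschitz domain, every bounded measurable, symmetric and uniformly elliptic $A$, and every continuous $\psi$. For $\psi\in\mathcal C^{0,\alpha}(\overline\Omega)$, $0<\alpha\le1$, and $\varepsilon,\delta\le1$, it reads

$$\|u_{\lambda,\varepsilon}-\bar u\|_{L^2(\Gamma)}\le C\Big(\varepsilon^{\frac\alpha6}+\delta^{\frac{\alpha}{2(N+\alpha)}}\Big).\tag{4}$$

It requires $y_d\in L^2(\Omega)$ if $N\le3$, and $y_d\in L^p(\Omega)$ with some $p>N/2$ if $N\ge4$. No source condition on $\bar u$ and no structure of the active set are assumed. We complement it as follows.

- For all $y_d\in L^2(\Omega)$ and continuous $\psi$, condition (3) can be replaced by $\varepsilon\to0$, $\delta\to0$ (Theorem 4.2).
- If $\varepsilon\to0$ and $\delta$ has a finite positive limit, the controls converge to the solution of a relaxed problem (Theorem 5.1). Under a nondegeneracy condition on the data, $\delta\to0$ is necessary for convergence to $\bar u$ (Theorem 5.2).
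- For $N\ge3$, $A=I$ and the unit ball, (4) is the exact order of the worst-case error (Theorem 5.3). Thus, for these data and dimensions, corners and discontinuous coefficients cause no loss of order, and the best coupling lies outside (3).
- Under the hypotheses of (4), the optimal state is continuous, and cluster points of the regularized multipliers are multipliers of (P) (Theorem 6.1). Measure multipliers for problems with discontinuous states were obtained earlier, under a density condition, by Schiela [19].

The proof compares both problems with a third one, in which (2) is imposed only at distance at least $h$ from $\Gamma$. We show that the multiplier of this problem has little mass on small balls near $\Gamma$, which yields a source element of controlled norm. Several ideas are borrowed. Applying the weak Harnack inequality at contact points is a technique for obstacle problems, cf. Caffarelli and Kinderlehrer [1]. Lemma 4.3 uses the nearest-point argument of potential theory [14, Chapter I]; maximum principles for potentials were applied to state constraints in [3]. The balance behind the second term in (4) is of the type found in [9], and the resolvent used to produce feasible controls comes from [21].

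Sections 2 and 3 fix the setting. The error estimate is proved in Section 4. Section 5 deals with the choice of the parameters, and Section 6 with the multipliers.

## 2. Problem formulation

Throughout, $\Omega\subset\mathbb R^N$, $N\ge2$, is a bounded Lipschitz domain with boundary $\Gamma$. The matrix $A\in L^\infty(\Omega)^{N\times N}$ is symmetric and uniformly positive definite, and $\kappa>0$, $y_d\in L^2(\Omega)$, $\psi\in\mathcal C(\overline\Omega)$. The subscripts $\Omega$ and $\Gamma$ indicate $L^2$-norms and inner products. We write

$$d(x)=\operatorname{dist}(x,\Gamma),\qquad\Omega_r(x)=\Omega\cap B_r(x),\qquad\Gamma_r(x)=\Gamma\cap B_r(x),$$

$$a(y,\phi)=\int_\Omega A\nabla y\cdot\nabla\phi\,dx+\int_\Gamma y\phi\,ds .$$

The positive constants $c,C$ do not depend on regularization parameters, points or radii.

For $u\in L^2(\Gamma)$ and $v\in L^2(\Omega)$, define $Su,Wv\in H^1(\Omega)$ by

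$$a(Su,\phi)=(u,\phi)_\Gamma,\qquad a(Wv,\phi)=(v,\phi)_\Omega\qquad\forall\phi\in H^1(\Omega).$$

The functions $Su$ are called states. We regard $S$ as an operator into $L^2(\Omega)$, so that $S^*v=(Wv)|_\Gamma$, and put $K=SS^*$. These operators preserve nonnegativity, $S$ is injective, and $S1=1$. Problem (P) consists in minimizing

$$f(u)=\tfrac12\|Su-y_d\|_\Omega^2+\tfrac\kappa2\|u\|_\Gamma^2$$

subject to $Su\le\psi$. The constant $u_0=\min\psi-1$ is feasible. Hence (P) has a unique solution $\bar u$, and we set $\bar y=S\bar u$.

We use the following known results.

**(E1)** If $p,q\ge2$, $p>N/2$ and $q>N-1$, then $W:L^p(\Omega)\to\mathcal C(\overline\Omega)$ and $S:L^q(\Gamma)\to\mathcal C(\overline\Omega)$ are bounded [18, Theorem 3.14].

**(E2)** Every state $y$ is continuous in $\Omega$, and $\max_{\overline B_r(x)}y\le Cr^{-N}\int_{B_{2r}(x)}y^+$ whenever $B_{2r}(x)\subset\Omega$. Nonnegative local solutions satisfy Harnack's inequality [8, Chapter 4].

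**(E3)** Let $w\ge0$ be a weak supersolution in $B_{4R}$, $R\le1$, of a uniformly elliptic equation in divergence form with bounded coefficients, lower order terms being allowed. If the right-hand side is the divergence of a field bounded by $M$, then $R^{-N}\int_{B_R}w\le C(\operatorname{ess\,inf}_{B_R}w+MR)$ [7, Theorem 8.18].

By (E2), for each $z\in\Omega$ there is a nonnegative $G_z\in L^2(\Gamma)$ with $(Su)(z)=(G_z,u)_\Gamma$. It is the trace of the Robin Green function.

**(E4)** If $N\ge3$, then $G_z(\xi)\le C|z-\xi|^{2-N}$; see [5, Section 4] and also [6].

## 3. The regularized problem

For $\lambda,\varepsilon>0$, the problem introduced in [20] is

$$\text{minimize }\ g(v)=f(S^*v)+\tfrac\varepsilon2\|v\|_\Omega^2\quad\text{subject to}\quad(\lambda+K)v\le\psi\ \text{ a.e. in }\Omega.\tag{$\mathrm P_{\lambda,\varepsilon}$}$$

Since $\lambda+K$ is an isomorphism of $L^2(\Omega)$, the substitution $z=(\lambda+K)v$ turns the constraint into a simple bound. Thus there is a unique solution $v=v_{\lambda,\varepsilon}$ and, as in [21, Theorem 3.1], a nonnegative multiplier $\mu_{\lambda,\varepsilon}\in L^2(\Omega)$ with

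$$f'(S^*v)S^*z+\varepsilon(v,z)_\Omega+(\mu_{\lambda,\varepsilon},(\lambda+K)z)_\Omega=0\quad\forall z\in L^2(\Omega),\tag{5}$$

$$(\mu_{\lambda,\varepsilon},(\lambda+K)v-\psi)_\Omega=0.\tag{6}$$

We set $u_{\lambda,\varepsilon}=S^*v_{\lambda,\varepsilon}$ and $\delta=\lambda^2/\varepsilon$. Along a sequence $(\lambda_n,\varepsilon_n)$, we write $g_n,v_n,u_n,\mu_n,\delta_n$.

## 4. Convergence analysis

Two lemmas on the state equation come first. The first is a boundary version of (E3) that also controls the sources. Its reflection argument is standard, cf. [18].

**Lemma 4.1.** *There are $\Lambda\ge4$ and $r_0\in(0,1]$ with the following property. Let $x\in\overline\Omega$, $0<r\le r_0$ and $w=Wm+Sb-M$, where $m\in L^2(\Omega)$, $b\in L^2(\Gamma)$ and $M\in\mathbb R$ are nonnegative. If $w\ge0$ in $\Omega_{\Lambda r}(x)$, then*

$$r^{-N}\int_{\Omega_r(x)}w+r^{2-N}\Big(\int_{\Omega_r(x)}m+\int_{\Gamma_r(x)}b\Big)\le C\Big(\operatorname*{ess\,inf}_{\Omega_r(x)}w+Mr\Big).\tag{7}$$

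*Proof.* We omit the centre $x$. Let $V$ be the space of functions in $H^1(\Omega)$ that vanish a.e. outside $\Omega_{\Lambda r}$.

*Step 1.* We bound the first term in (7), using only that $w\ge0$ in $\Omega_{\Lambda r}$ and $a(w,\phi)\ge-M\int_\Gamma\phi$ for $0\le\phi\in V$. If $d(x)\ge4r$, this is (E3). Otherwise, flatten $\Gamma$ by a bi-Lipschitz chart centred at a nearest boundary point. For suitable $R=Cr$, large $\Lambda$ and small $r_0$, the image of $\Omega_r$ lies in the half ball $B_R^+$, and the preimage of $B_{4R}^+$ lies in $\Omega_{\Lambda r}$.

Let $\tilde A$ be the transformed matrix and $L$ a bound for the surface element. For $0\le\phi\in\mathcal C_c^1(B_{4R})$, we have

$$0\le\int_{B^+_{4R}}\tilde A\nabla w\cdot\nabla\phi+L\int_{\{x_N=0\}}(w+M)\phi=\int_{B^+_{4R}}\Big[\tilde A\nabla w\cdot\nabla\phi-L\,\partial_N\big((w+M)\phi\big)\Big].$$

Add the same inequality for the mirror image of $\phi$. This shows that the even extension of $w$ is a supersolution as in (E3), with a field bounded by $LM$. The bound follows.

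*Step 2.* Let $\Phi\in V$ solve $a(\Phi,\phi)=r^{-N}\int_{\Omega_r}\phi$ for all $\phi\in V$. Then $\Phi\ge0$. For small $r_0$, integration along the graph direction gives

$$r^{-2}\|\phi\|_\Omega^2+r^{-1}\|\phi\|_\Gamma^2\le Ca(\phi,\phi)\qquad\forall\phi\in V.$$

Hence $a(\Phi,\Phi)\le Cr^{2-N}$ and $\int_\Gamma\Phi\le Cr$. Take a cut-off function $\zeta\in V$ with $\zeta=1$ on $\Omega_r$ and $a(\zeta,\zeta)\le Cr^{N-2}$. Since $a(\Phi,\zeta)\ge c$, the Cauchy–Schwarz inequality yields

$$r^{-N}\int_{\Omega_r}\Phi=a(\Phi,\Phi)\ge cr^{2-N}.$$

By Step 1, $\Phi\ge cr^{2-N}$ on $\Omega_r$, and hence on $\Gamma_r$.

Let $w_1$ be the $a$-orthogonal projection of $w$ onto $V$, and put $\phi=(w_1-w^+)^+\in V$. As $w^-\phi=0$, we have $0=a(w_1-w,\phi)=a(\phi,\phi)$. So $w_1\le w$ in $\Omega_{\Lambda r}$, and

$$(m,\Phi)_\Omega+(b,\Phi)_\Gamma-M\int_\Gamma\Phi=a(w,\Phi)=a(w_1,\Phi)\le r^{-N}\int_{\Omega_r}w .$$

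The bounds for $\Phi$ and Step 1 now give (7). □

Applying the lemma to $w=W1$ with $r=r_0$, we find $W1\ge c$. Therefore

$$K1\ge c>0\quad\text{in }\Omega.\tag{8}$$

The second lemma replaces the mean value property.

**Lemma 4.2.** *Let $B_{2r}(x)\subset\Omega$, and let $\pi$ be a nonnegative measure on $\overline B_r(x)$ with finite mass $|\pi|$. There is a function $m$ such that $0\le m\le Cr^{-N}|\pi|\chi_{B_{2r}(x)}$ and $(m,y)_\Omega=\int y\,d\pi$ for all states $y$. In particular, $\int_\Omega m=|\pi|$.*

*Proof.* By (E2), the functional $y\mapsto\int y\,d\pi$ on the space of states is dominated by $z\mapsto Cr^{-N}|\pi|\int_{B_{2r}(x)}z^+$, which is sublinear and continuous on $L^2(\Omega)$. The Hahn–Banach theorem gives a dominated extension $(m,\cdot)_\Omega$. Testing with $z\le0$ and with $z\ge0$ gives the bounds for $m$. The state $y=1$ gives the last assertion. □

The error estimate is derived under the following hypothesis.

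**Assumption 4.1.** We have $y_d\in L^p(\Omega)$, where $p=2$ if $N\le3$ and $N/2<p<\infty$ if $N\ge4$. Moreover, $|\psi(x)-\psi(x')|\le\omega(|x-x'|)$ on $\overline\Omega$, where $\omega$ is continuous, concave and nondecreasing on $[0,\infty)$, with $\omega(0)=0$ and $\omega(1)\ge1$.

Every $\psi\in\mathcal C(\overline\Omega)$ admits such a modulus, so the assumption is no restriction for $N\le3$. Note that $\omega(r)/r$ is nonincreasing and that $\omega(r)\ge r$ on $[0,1]$. Assumption 4.1 is in force up to and including Theorem 4.1. The constants there depend on $y_d,\psi,\omega$ only through upper bounds for $\|y_d\|_{L^p}$, $\|\psi\|_\infty$ and $\omega(1)$.

By the cone property, there is $\Theta\ge1$ such that $\Omega_r(x)$ contains a ball of radius $2r/\Theta$ for all $x\in\overline\Omega$ and $r\le r_0$. For $0<h\le h_0:=r_0/\Theta$, consider

$$\text{minimize }f(u)\quad\text{subject to}\quad Su\le\psi\ \text{ on }F_h=\{x\in\Omega:d(x)\ge h\}.\tag{$\mathrm P^h$}$$

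Let $u^h$ be its solution and $y^h=Su^h$. The operator $S:L^2(\Gamma)\to\mathcal C(F_h)$ is bounded, and $u_0$ is a Slater point. By the multiplier rule [15, Section 8.3], there is a measure $\mu^h\ge0$, supported in $F_h\cap\{y^h=\psi\}$, such that $u^h$ minimizes the Lagrangian. Strong convexity gives

$$f(u)+\int(Su-\psi)\,d\mu^h\ge f(u^h)+\tfrac\kappa2\|u-u^h\|_\Gamma^2\qquad\forall u\in L^2(\Gamma).\tag{9}$$

The choice $u=u_0$ yields $f(u^h)+|\mu^h|\le f(u_0)$, so that

$$\|u^h\|_\Gamma+|\mu^h|\le C.\tag{10}$$

Choose a maximal $h/2$-separated set $\{x_j\}\subset F_h$, and split $\mu^h$ into pieces carried by the balls $\overline B_{h/2}(x_j)$. Apply Lemma 4.2 to each piece, and denote the sum of the resulting functions by $m^h\ge0$. Each piece keeps its mass and stays in $B_h(x_j)$. Hence

$$(m^h,Su)_\Omega=\int Su\,d\mu^h,\qquad\|m^h\|_\Omega^2\le Ch^{-N},\qquad\Big|(m^h,\psi)_\Omega-\int\psi\,d\mu^h\Big|\le C\omega(h),\tag{11}$$

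$$\mu^h(\overline B_R(x))\le\int_{\Omega_{R+2h}(x)}m^h .\tag{12}$$

Stationarity of the Lagrangian now reads

$$\kappa u^h=S^*(y_d-y^h)-S^*m^h.\tag{13}$$

**Lemma 4.3.** *We have $y^h\in\mathcal C(\overline\Omega)$ and $\|S^*(y_d-y^h)\|_{L^\infty(\Gamma)}\le C$.*

*Proof.* By (E1) and (13), it suffices to show $\|y^h\|_{L^p}\le C$. For $N\le3$, this follows from (10). Let $N\ge4$. The operator $K$ has the kernel $k(x,z)=(G_x,G_z)_\Gamma=(SG_z)(x)$. With $\rho=\rho(x,z)=|x-z|+d(z)$, we claim that

$$k(x,z)\le C\rho^{3-N},\qquad\text{and}\qquad k(x,z)\ge c\rho^{3-N}\ \text{ if }2\rho\le r_0.\tag{14}$$

For $\xi\in\Gamma$, the larger of $|x-\xi|$ and $|z-\xi|$ is at least $\rho/3$. If $t$ is the smaller one, (E4) gives $G_x(\xi)G_z(\xi)\le Ct^{2-N}\max(t,\rho)^{2-N}$. Since surface balls of radius $t$ have measure at most $Ct^{N-1}$, summation over dyadic ranges of $t$ proves the upper bound.

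For the lower bound, let $r=2\rho$. By Lemma 4.2, $G_z=S^*m$ for a probability density $m$ on $B_{d(z)}(z)$. Lemma 4.1 for $Wm$ gives $G_z\ge cr^{2-N}$ on $\Gamma_r(z)$. This set has measure at least $cr^{N-1}$, because $r\ge2d(z)$. Lemma 4.1 for $SG_z$ then gives $SG_z\ge cr^{3-N}$ on $\Omega_r(z)$, which contains $x$. This proves (14).

By (11) and (13),

$$\kappa y^h=K(y_d-y^h)-U,\qquad U(x)=Km^h(x)=\int k(x,z)\,d\mu^h(z).$$

The functions $Ky_d$ and $U$ are bounded, and $k(x,z)\le C|x-z|^{3-N}$. Finitely many applications of Young's convolution inequality therefore give $y^h\in L^\infty(\Omega)$.

To obtain a uniform bound, let $x\in\Omega$ and, if $\mu^h\ne0$, let $x'$ be a point of $\operatorname{supp}\mu^h$ nearest to $x$. For $z\in\operatorname{supp}\mu^h$ we have $\rho(x',z)\le2\rho(x,z)$. Hence $k(x,z)\le C(k(x',z)+1)$ by (14). Using (10), $y^h(x')=\psi(x')$ and (E1), we get

$$0\le U(x)\le C(U(x')+1)\le C(1+\|y^h\|_{L^p}).$$

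Interpolation with the $L^2$-bound gives $\|y^h\|_\infty\le C(1+\|y^h\|_\infty^{1-2/p})$. Thus $\|y^h\|_\infty\le C$. □

The following two estimates are the core of the argument.

**Lemma 4.4.** *We have $y^h\le\psi+C\omega(h)$ in $\overline\Omega$. Moreover,*

$$\mu^h(\overline B_R(x))\le CR^{N-3}\omega(R)\qquad\text{for }x\in\operatorname{supp}\mu^h,\quad d(x)\le R\le\operatorname{diam}\Omega.\tag{15}$$

*Proof.* Put $\eta=\max_{\overline\Omega}(y^h-\psi)^+$. For $x\in\overline\Omega$ and $r\le r_0$, let

$$w=\psi(x)+\omega(\Lambda r)+\eta-y^h .$$

Then $w\ge\psi+\eta-y^h\ge0$ in $\Omega_{\Lambda r}(x)$. By (13), Lemma 4.3 and $S1=1$, we can write $w=Sb-M$ with $0\le M\le C$ and $b\ge S^*m^h/\kappa\ge0$. Since $w$ is continuous, Lemma 4.1 gives

$$r^{-N}\int_{\Omega_r(x)}w+r^{2-N}\int_{\Gamma_r(x)}S^*m^h\le C\big(\psi(x)+\eta-y^h(x)+\omega(r)\big).\tag{16}$$

If $\eta>0$, let $x$ be a maximum point of $y^h-\psi$ and $r=\Theta h$. The right-hand side of (16) is then at most $C\omega(h)$. The set $\Omega_r(x)\cap F_h$ contains a ball of radius $h$, and $w\ge\eta$ on that ball. Hence $\eta\le C\omega(h)$.

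Now let $x$ and $R$ be as in (15), so that $R\ge h$. By (10), we may assume $r:=3R\le r_0$. Since $y^h(x)=\psi(x)$, the right-hand side of (16) is at most $C\omega(R)$. On the other hand, Lemma 4.1 for $Wm^h$ and (12) give

$$S^*m^h\ge cr^{2-N}\mu^h(\overline B_R(x))\quad\text{on }\Gamma_r(x).$$

This set has measure at least $cr^{N-1}$. Inserting these bounds into (16) proves (15). □

**Lemma 4.5.** *For $0<h\le h_0$, there is $v^h\in L^2(\Omega)$ such that*

$$Kv^h\le\psi,\qquad\|v^h\|_\Omega^2\le C\omega(h)h^{-3},\qquad f(u^h)\le f(\bar u)\le f(S^*v^h)\le f(u^h)+C\omega(h).$$

*Moreover, $\|u^h-\bar u\|_\Gamma^2\le C\omega(h)$.*

*Proof.* By Vitali's lemma, there are finitely many $x_j\in\operatorname{supp}\mu^h$ such that, with $d_j=d(x_j)\ge h$, the balls $B_{d_j/12}(x_j)$ are disjoint and the balls $B_{d_j/4}(x_j)$ cover $\operatorname{supp}\mu^h$. The balls $B_{d_j/2}(x_j)$ have bounded overlap, since those containing a point $z$ satisfy $\frac23d(z)\le d_j\le2d(z)$.

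Split $\mu^h$ according to this cover, and apply Lemma 4.2 with $r=d_j/4$ to the pieces. The sum $n^h$ of the resulting functions satisfies $S^*n^h=S^*m^h$, $\int_\Omega n^h\le C$ and, by (15),

$$0\le n^h\le C\max_j\omega(d_j)d_j^{-3}\le C\omega(h)h^{-3}.$$

Thus $\|n^h\|_\Omega^2\le C\omega(h)h^{-3}$. Define

$$v^h=\kappa^{-1}(y_d-y^h-n^h)-C_1\omega(h).$$

By (13), $S^*v^h=u^h-C_1\omega(h)S^*1$. By Lemma 4.4 and (8), $Kv^h\le\psi$ for a sufficiently large constant $C_1$. The bounds for $\|v^h\|_\Omega$ and for the values of $f$ follow from (10) and the optimality of $u^h$ and $\bar u$. The last assertion follows from (9) with $u=\bar u$. □

We can now prove the main result.

**Theorem 4.1.** *Let Assumption 4.1 hold. Then, for all $\lambda>0$ and $\varepsilon,h\in(0,1]$,*

$$\|u_{\lambda,\varepsilon}-\bar u\|_\Gamma^2+\varepsilon\|v_{\lambda,\varepsilon}\|_\Omega^2\le C\big(\omega(\varepsilon^{1/3})+\omega(h)+\delta h^{-N}\big).\tag{17}$$

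*In particular, if $\psi\in\mathcal C^{0,\alpha}(\overline\Omega)$ with $0<\alpha\le1$, and $\varepsilon,\delta\le1$, then*

$$\|u_{\lambda,\varepsilon}-\bar u\|_\Gamma+\sqrt\varepsilon\,\|v_{\lambda,\varepsilon}\|_\Omega\le C\Big(\varepsilon^{\frac\alpha6}+\delta^{\frac\alpha{2(N+\alpha)}}\Big).\tag{18}$$

*Proof.* It suffices to treat $h\le h_0$. Write $v=v_{\lambda,\varepsilon}$ and $u=S^*v$.

Let $\tilde v$ be the function of Lemma 4.5 at the scale $h_0\varepsilon^{1/3}$, and put $\hat v=(\lambda+K)^{-1}K\tilde v$. Then $\hat v$ is feasible for $(\mathrm P_{\lambda,\varepsilon})$. Since $(\lambda+K)^{-1}K$ is a contraction commuting with $K$, we have

$$\|\hat v\|_\Omega\le\|\tilde v\|_\Omega,\qquad\|S^*\hat v\|_\Gamma\le\|S^*\tilde v\|_\Gamma,\qquad\|K\hat v\|_\Omega\le\|K\tilde v\|_\Omega .$$

Expanding the tracking term and using $K\hat v=K\tilde v-\lambda\hat v$, we obtain

$$\begin{aligned}g(v)\le g(\hat v)&\le f(S^*\tilde v)+\lambda(\hat v,y_d)_\Omega+\tfrac\varepsilon2\|\tilde v\|_\Omega^2\\&\le f(S^*\tilde v)+\varepsilon\|\tilde v\|_\Omega^2+\tfrac\delta2\|y_d\|_\Omega^2\le f(\bar u)+C\omega(\varepsilon^{1/3})+C\delta .\end{aligned}\tag{19}$$

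For a lower bound, (11) and $Su-\psi\le-\lambda v$ give

$$\int(Su-\psi)\,d\mu^h\le-\lambda(m^h,v)_\Omega+C\omega(h)\le\tfrac\varepsilon4\|v\|_\Omega^2+C\delta h^{-N}+C\omega(h).$$

With (9) and Lemma 4.5, this yields

$$g(v)\ge f(\bar u)+\tfrac\kappa2\|u-u^h\|_\Gamma^2+\tfrac\varepsilon4\|v\|_\Omega^2-C\omega(h)-C\delta h^{-N}.$$

Comparing with (19) and using $\|u^h-\bar u\|_\Gamma^2\le C\omega(h)$, we arrive at (17). For (18), take $\omega(r)=Lr^\alpha$ with a suitable $L\ge1$, and $h=\delta^{1/(N+\alpha)}$. □

For convergence alone, Assumption 4.1 is not needed.

**Theorem 4.2.** *Let $y_d\in L^2(\Omega)$ and $\psi\in\mathcal C(\overline\Omega)$. If $\varepsilon_n\to0$ and $\lambda_n^2/\varepsilon_n\to0$, then $u_n\to\bar u$ in $L^2(\Gamma)$.*

*Proof.* For bounded $y_d$, let $n\to\infty$ and then $h\to0$ in (17). Next, let $u,u'$ be the optimal boundary controls for two desired states $y_d,y_d'$, either both for (P) or both for $(\mathrm P_{\lambda,\varepsilon})$. Adding the two variational inequalities gives

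$$\kappa\|u-u'\|_\Gamma^2+\|S(u-u')\|_\Omega^2\le(y_d-y_d',S(u-u'))_\Omega .$$

Hence $\|u-u'\|_\Gamma\le\|y_d-y_d'\|_\Omega/(2\sqrt\kappa)$, and the general case follows by density. □

## 5. Discussion on the choice of the parameters

If $\delta$ does not tend to zero, the component of $\lambda v$ in $\ker S^*$ can survive in the limit. For $0<\delta<\infty$, this leads to the problem

$$\text{minimize }f(u)+\frac1{2\delta}\|w\|_\Omega^2\quad\text{subject to}\quad w\in\ker S^*,\quad Su+w\le\psi .\tag{$\mathrm Q_\delta$}$$

It has a unique solution $(u_\delta,w_\delta)\in L^2(\Gamma)\times L^2(\Omega)$. The next two theorems do not use Assumption 4.1.

**Theorem 5.1.** *If $\lambda_n,\varepsilon_n\to0$ and $\delta_n\to\delta\in(0,\infty)$, then $(u_n,\lambda_nv_n)\to(u_\delta,w_\delta)$ strongly in $L^2(\Gamma)\times L^2(\Omega)$.*

*Proof.* The control $\hat v_n=(\lambda_n+K)^{-1}Su_\delta+w_\delta/\lambda_n$ is feasible for $(\mathrm P_{\lambda_n,\varepsilon_n})$. As in [21, Theorem 4.1], the spectral theorem and the injectivity of $S$ give

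$$S^*\hat v_n=S^*S(\lambda_n+S^*S)^{-1}u_\delta\to u_\delta,\qquad\|\lambda_n\hat v_n-w_\delta\|_\Omega\le\sqrt{\lambda_n}\,\|u_\delta\|_\Gamma .$$

Since $g_n(v)=f(S^*v)+\|\lambda_nv\|_\Omega^2/(2\delta_n)$, it follows that

$$\limsup_{n\to\infty}g_n(v_n)\le\min(\mathrm Q_\delta).\tag{20}$$

So far, only $\lambda_n\to0$ and $\liminf\delta_n\ge\delta$ have been used.

By (20) and $\delta_n\to\delta$, the sequence $(u_n,\lambda_nv_n)$ is bounded. Its weak cluster points are feasible for $(\mathrm Q_\delta)$, because $Su_n+\lambda_nv_n\le\psi$ and $S^*(\lambda_nv_n)=\lambda_nu_n\to0$. By lower semicontinuity and (20), they all equal $(u_\delta,w_\delta)$, and the objective values converge. Strong convexity gives strong convergence. □

We do not identify a limit for $\delta_n\to\infty$. The following criterion nevertheless covers that case.

**Theorem 5.2.** *Suppose that $\bar y\not\equiv\psi$ and that one of the following conditions holds:*

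(i) *Some control $u$ with $f(u)<f(\bar u)$ satisfies $Su\le\psi$ outside a compact set $F\subset\Omega$.*

(ii) *$A=I$, $\Gamma$ is of class $\mathcal C^{1,1}$, and $\bar u$ is not the unconstrained minimizer of $f$.*

*Let $\lambda_n,\varepsilon_n\to0$. Then $u_n\to\bar u$ in $L^2(\Gamma)$ if and only if $\lambda_n^2/\varepsilon_n\to0$.*

*Proof.* Sufficiency is Theorem 4.2. For necessity, fix a ball $B\Subset\Omega$ on which $\bar y\le\psi-c$. We first construct $u$ and $w$ with

$$f(u)<f(\bar u),\qquad w\in\ker S^*,\qquad Su+w\le\psi+C\chi_B.\tag{21}$$

In case (i), take a domain $\Omega'\Subset\Omega$ containing $F\cup\overline B$. For every state $y$, (E2) shows that $y+C\int_\Omega y^-\ge0$ in $\Omega'$. Harnack's inequality for this function gives

$$\int_Fy\le C\int_By^++C\int_\Omega y^- .$$

The right-hand side is sublinear and continuous on $L^2(\Omega)$. As in Lemma 4.2, we obtain $m\in L^2(\Omega)$ with $m\le C\chi_B$ and $m-\chi_F\in\ker S^*$. Then (21) holds for $w=L(m-\chi_F)$, where $L=\max_F(Su-\psi)^+$.

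In case (ii), choose a bounded $u$ with $f(u)<f(\bar u)$. Let $\Phi>0$ minimize $\int_\Omega(|\nabla\Phi|^2+\Phi^2)$ in $H_0^1(\Omega)$ subject to $\int_B\Phi^2=1$. Then $-\Delta\Phi+\Phi=\beta\chi_B\Phi$ for some $\beta>0$, and $\Phi\in W^{2,q}(\Omega)$ for all $q<\infty$. By Hopf's lemma, $|\nabla\Phi|^2+\Phi^2\ge c$ on $\overline\Omega$. Hence

$$-\Delta(\Phi^2)=2\beta\chi_B\Phi^2-2|\nabla\Phi|^2-2\Phi^2\le C\chi_B-2c .$$

Both $\Phi^2$ and its gradient vanish on $\Gamma$, so $\Delta(\Phi^2)\in\ker S^*$. Since $Su$ is bounded, (21) holds for $w=-L\Delta(\Phi^2)$ with large $L$.

For small $t>0$, the pair $(\bar u+t(u-\bar u),tw)$ is feasible for $(\mathrm Q_\delta)$. Its cost is at most

$$f(\bar u)-t\big(f(\bar u)-f(u)\big)+\frac{t^2}{2\delta}\|w\|_\Omega^2 .$$

Thus $\min(\mathrm Q_\delta)<f(\bar u)$ for every $\delta>0$. If $\delta_n\ge\delta>0$ along a subsequence, (20) gives $\limsup f(u_n)<f(\bar u)$ along it. This excludes $u_n\to\bar u$. □

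We turn to the sharpness of (18). Let $\mathcal E(\lambda,\varepsilon)$ be the supremum of $\|u_{\lambda,\varepsilon}-\bar u\|_\Gamma$ over all data with $\|y_d\|_\infty+\|\psi\|_{\mathcal C^{0,\alpha}}\le1$. This is a worst-case error, so the examples below may depend on the parameters.

**Theorem 5.3.** *Let $N\ge3$, $\Omega=B_1(0)$, $A=I$ and $0<\alpha\le1$. Then, whenever $\varepsilon,\delta\le1$,*

$$c\Big(\varepsilon^{\frac\alpha6}+\delta^{\frac\alpha{2(N+\alpha)}}\Big)\le\mathcal E(\lambda,\varepsilon)\le C\Big(\varepsilon^{\frac\alpha6}+\delta^{\frac\alpha{2(N+\alpha)}}\Big).$$

*Proof.* The upper bound is (18). All solutions are positively homogeneous in $(y_d,\psi)$, so for the lower bound we may use data of norm at most $C$. If $Y$ is a homogeneous harmonic polynomial of degree $j$, then

$$SY=\frac{Y}{j+1},\qquad S^*SY=\sigma_jY,\qquad\sigma_j=\frac1{(j+1)^2(2j+N)} .$$

*Step 1: the term in $\delta$.* We use a two-point argument, as is customary for minimax bounds. Let $y_d=0$. Then $f(u)=\frac12\langle u,u\rangle$, where $\langle u,e\rangle=\kappa(u,e)_\Gamma+(Su,Se)_\Omega$. For small $t>0$, put $\tau=t^{\alpha/2}$ and $z_\pm=(\pm\tau,0,\dots,0)$. Define $u_\pm$ by

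$$\langle u_\pm,e\rangle=-(Se)(z_\pm)\qquad\forall e\in L^2(\Gamma),$$

and let $y_\pm=Su_\pm$. By the variational inequality, $u_\pm$ solves (P) for every bound $\psi\ge y_\pm$ with $\psi(z_\pm)=y_\pm(z_\pm)$.

In an $L^2(\Gamma)$-orthonormal basis of homogeneous harmonic polynomials,

$$y_\pm=-\sum_Y(\kappa+\sigma_j)^{-1}(j+1)^{-2}\,Y(z_\pm)\,Y .$$

The series converges geometrically, so the functions $y_\pm$ are bounded in $\mathcal C^1(\overline\Omega)$, uniformly for $\tau\le\frac14$. Interior gradient estimates and the test state $Se=x_1$ give $c\tau\le\|u_+-u_-\|_\Gamma\le C\tau$. The function $y_--y_+$ is odd in $x_1$, and its gradient is at most $C\tau$ on $B_{1/2}(0)$. Moreover,

$$b:=(y_--y_+)(z_+)=\tfrac12\langle u_+-u_-,u_+-u_-\rangle\in[ct^\alpha,Ct^\alpha].$$

The radial function $\varphi(x)=(1-|x|)^+\big(1-\frac{N+2}N|x|\big)$ has integral zero. Hence $\varphi_\pm=\varphi((\cdot-z_\pm)/t)$ lies in $\ker S^*$ by the mean value property. The bounds

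$$\psi_\pm=\max(y_+,y_-)-b\varphi_\pm$$

are uniformly bounded in $\mathcal C^{0,\alpha}$, and $\psi_\pm(z_\pm)=y_\pm(z_\pm)$. Outside $B_t(z_\pm)$ we clearly have $\psi_\pm\ge y_\pm$. Inside this ball,

$$\psi_\pm-y_\pm\ge(b/t-C\tau)|x-z_\pm|\ge0$$

for small $t$, because $b/t\ge c$. Thus $u_\pm$ solves (P) for $\psi_\pm$.

Let $v_\pm$ be the corresponding regularized solutions, and put $\zeta=\psi_+-\psi_-\in\ker S^*$. Then $v_\mp\pm\zeta/\lambda$ is feasible for the bound $\psi_\pm$. Adding the two variational inequalities gives

$$\kappa\|S^*(v_+-v_-)\|_\Gamma^2+\varepsilon\|v_+-v_-\|_\Omega^2\le\frac\varepsilon\lambda(v_+-v_-,\zeta)_\Omega\le\varepsilon\|v_+-v_-\|_\Omega^2+\frac{\|\zeta\|_\Omega^2}{4\delta}.$$

Since $\|\zeta\|_\Omega^2\le C\tau^2t^{N+\alpha}$, the triangle inequality yields

$$c\tau\le C\mathcal E+C\tau(t^{N+\alpha}/\delta)^{1/2}.$$

With $t=\theta\delta^{1/(N+\alpha)}$ and a small fixed $\theta>0$, we obtain

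$$\mathcal E\ge c\,\delta^{\frac\alpha{2(N+\alpha)}}.\tag{22}$$

*Step 2: the term in $\varepsilon$.* For small $s>0$, put $\varrho=1-s$ and define $\beta$ and $\ell$ by $\beta=\ell^{N-1}=s^{N-3+\alpha}$. Then $\ell\to0$ and $s/\ell\to0$ as $s\to0$. Let $\{\xi_i\}$ be a maximal $\ell$-separated subset of $\Gamma$. Its cardinality is comparable to $1/\beta$. With the Poisson kernel $P$, set $H=\beta\sum_iP(\cdot,\xi_i)$.

The operator $D=1+x\cdot\nabla$ multiplies harmonics of degree $j$ by $j+1$. Define

$$y(x)=-(D^{-2}H)(\varrho x),\qquad u=(Dy)|_\Gamma,\qquad y_d=\psi=y .$$

Then $Su=y$. Testing with harmonic polynomials shows that $(u,e)_\Gamma=-\beta\sum_i(Se)(\varrho\xi_i)$ for all $e\in L^2(\Gamma)$. For feasible $e$, therefore,

$$f'(u)(e-u)=\kappa\beta\sum_i(\psi-Se)(\varrho\xi_i)\ge0,$$

and so $u=\bar u$.

We check that these data are uniformly bounded. We have $D^{-2}H(x)=\int_0^1H(tx)\log(1/t)\,dt$ and $|\nabla_x^kP(x,\xi)|\le C|x-\xi|^{1-N-k}$ for $k\le2$. Using $|tx-\xi|\ge c(1-t+|x-\xi|)$ and $t\log(1/t)\le1-t$, we find

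$$|\nabla D^{-2}H(x)|\le C\beta\sum_i|x-\xi_i|^{2-N}\le C\beta(1-|x|)^{2-N}+C .$$

In the last step, the nearest $\xi_i$ was treated separately, and the remaining sum was bounded by $C\int_\Gamma|x-\xi|^{2-N}ds(\xi)\le C$. For $|x|\le\varrho$ we have $\beta\le(1-|x|)^{N-3+\alpha}$. Hence $|\nabla y(x)|\le C(1-|x|)^{\alpha-1}$ in $\Omega$. Together with $|y(0)|\le C$, this gives $\|y\|_{\mathcal C^{0,\alpha}}\le C$.

Let $T$ be the operator on $L^2(\Gamma)$ that multiplies harmonics of degree $j$ by $(j+1)^2\varrho^j$. Then

$$\|T\|\le Cs^{-2},\qquad\|TS^*\|\le Cs^{-1/2},\qquad(T\bar u)(\xi)=-(DH)(\varrho^2\xi).$$

Since $P(r\xi_i,\xi_i)=|\Gamma|^{-1}(1+r)(1-r)^{1-N}$, we have $(DP)(\varrho^2\xi,\xi_i)\ge cs^{-N}$ at $\xi=\xi_i$. By the derivative bounds for $P$, this persists for $|\xi-\xi_i|\le c's$ with a smaller constant. On this cap, the kernels of all other points contribute at most $C\ell^{-N}=o(s^{-N})$ in total. The caps are disjoint, so

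$$\|T\bar u\|_\Gamma^2\ge c\beta^{-1}s^{N-1}(\beta s^{-N})^2=cs^{\alpha-4}.$$

Writing $T\bar u=T(\bar u-u_{\lambda,\varepsilon})+TS^*v_{\lambda,\varepsilon}$, we obtain

$$cs^{\alpha/2}\le C\mathcal E+Cs^{3/2}\|v_{\lambda,\varepsilon}\|_\Omega .$$

For $s=\theta\varepsilon^{1/3}$, estimates (18) and (22) turn this into

$$c\theta^{\alpha/2}\varepsilon^{\alpha/6}\le C\mathcal E+C\theta^{3/2}\varepsilon^{\alpha/6}.$$

A small fixed $\theta$ gives $\mathcal E\ge c\varepsilon^{\alpha/6}$. □

**Remark 5.1.** The two terms in (18) are balanced by $\varepsilon=\lambda^{6/(N+3+\alpha)}$, which gives the error $O(\lambda^{\alpha/(N+3+\alpha)})$. In the setting of Theorem 5.3, no coupling has a better worst-case order. The couplings (3) are strictly worse there, since their worst-case error is at least $c\lambda^{\alpha/(2(N+\alpha))}$. For $N=3$ and Lipschitz bounds, the choice $\varepsilon=\lambda^{6/7}$ gives the order $\frac17$, while (3) allows at most $\frac18$. Sharpness is not claimed for $N=2$.

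## 6. Discussion on Lagrange multipliers

In [21, Theorem 5.2], the multipliers $\mu_n$ are bounded in $L^1(\Omega)$ for $\mathcal C^{1,1}$ domains. Their cluster points are not identified there as multipliers of (P), see [21, Remark 5.1]. For Hölder continuous bounds, estimate (15) makes this identification possible.

**Theorem 6.1.** *Let Assumption 4.1 hold, let $\psi$ be Hölder continuous, and let $\varepsilon_n\to0$ and $\delta_n\to0$. Then $\bar y\in\mathcal C(\overline\Omega)$, and $\{\mu_n\}$ is bounded in $L^1(\Omega)$. Every weak\* cluster point $\mu\in\mathcal C(\overline\Omega)^*$ of this sequence satisfies*

$$\mu\ge0,\qquad\int_{\overline\Omega}(\bar y-\psi)\,d\mu=0,\qquad f'(\bar u)e+\int_{\overline\Omega}Se\,d\mu=0\quad\forall e\in L^N(\Gamma).\tag{23}$$

*Proof.* Let $\bar u_j$ be the truncation of $\bar u$ at the levels $\pm j$. We first show that $S\bar u_j\to\bar y$ uniformly. By (E1), this implies $\bar y\in\mathcal C(\overline\Omega)$. For $N=2$, the uniform convergence also follows from (E1).

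Let $N\ge3$, and take $\omega(r)=Lr^\alpha$ with $0<\alpha<1$. Let $x\in\Omega$ and $R\ge d(x)$. If $B_R(x)$ contains a point $x'\in\operatorname{supp}\mu^h$, then $d(x')\le2R$ and $B_R(x)\subset B_{2R}(x')$. So (10) and (15) give $\mu^h(B_R(x))\le CR^{N-3+\alpha}$. For $d(x)\le r\le1$, (11), (E4) and a dyadic summation yield

$$\int_{\Gamma_r(x)}S^*m^h=\int\!\!\int_{\Gamma_r(x)}G_z\,ds\,d\mu^h(z)\le Cr^{N-1}\int(r+|x-z|)^{2-N}d\mu^h(z)\le Cr^{N-2+\alpha}.$$

For $r<d(x)$, the set $\Gamma_r(x)$ is empty. By (13) and Lemmas 4.3 and 4.5, letting $h\to0$ gives $\int_{\Gamma_r(x)}|\bar u|\le Cr^{N-2+\alpha}$ for all $r\le1$. A further dyadic summation gives $\int_{\Gamma_r(x)}G_x|\bar u|\le Cr^\alpha$. Therefore

$$\sup_\Omega|\bar y-S\bar u_j|\le Cr^\alpha+Cr^{2-N}\|\bar u-\bar u_j\|_{L^1(\Gamma)},$$

which proves the uniform convergence.

By Theorem 4.1, $u_n\to\bar u$ and $\varepsilon_n\|v_n\|_\Omega^2\to0$. Taking $z=1$ in (5) and using (8), we obtain $\|\mu_n\|_{L^1}\le C$. Let $\mu$ be the weak\* limit of a subsequence; clearly $\mu\ge0$. Passing to the limit in (5) with $z\in L^\infty(\Omega)$ gives the last identity in (23) for $e\in S^*L^\infty(\Omega)$.

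This space is dense in $L^N(\Gamma)$. Indeed, for $e\in\mathcal C^1(\overline\Omega)$, let $w_j$ solve $a(w_j,\phi)=j(e-w_j,\phi)_\Omega$ for all $\phi\in H^1(\Omega)$. The maximum principle gives $|w_j|\le\|e\|_\infty$, so $w_j|_\Gamma\in S^*L^\infty(\Omega)$. Testing with $w_j-e$ shows that $a(w_j,w_j)\le a(e,e)$ and $w_j\to e$ in $L^2(\Omega)$. Hence $w_j\to e$ in $H^1(\Omega)$, and the uniformly bounded traces converge in $L^N(\Gamma)$. By (E1), the identity extends to all $e\in L^N(\Gamma)$.

Taking $e=\bar u_j$ and letting $j\to\infty$ now gives $\int\bar y\,d\mu=-f'(\bar u)\bar u$. On the other hand, (5) with $z=v_n$ and (6) give

$$(\mu_n,\psi)_\Omega=-f'(u_n)u_n-\varepsilon_n\|v_n\|_\Omega^2\to-f'(\bar u)\bar u .$$

Thus $\int\psi\,d\mu=\int\bar y\,d\mu$, which completes the proof of (23). □
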